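\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\mtp}{{\rm MTP}_2}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\KK}{\mathsf K}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\title{Sharp bounds for the totally positive Gaussian\\ maximum likelihood estimator and its graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the totally positive ($\mtp$) Gaussian model, the maximum likelihood estimator (MLE) is known to exist from $n\ge2$ observations in any dimension $p$, and its graph has no clique of size $n+1$. We strengthen both statements to sharp ones that hold for every data set. First, the fitted variance inflation factor of a variable whose largest sample correlation is $\rho\ge0$ is at most $1+2(n-1)\rho^2/(1-\rho^2)$, and its fitted partial correlations sum to less than $\sqrt{2(n-1)}$. Neither bound involves $p$. Second, we find the exact number of observations needed for the graph of the MLE to contain any given complete multipartite graph. We then determine the largest possible number of edges, up to $o(p)$, for every fixed $n\ne4$. The graph is planar for $n\le3$. For odd $n\ge5$ and large $p$, the unique densest graph is a join of $(n-1)/2$ cycles.
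\end{abstract}

\section{Introduction}

Multivariate total positivity of order two ($\mtp$) is a strong notion of positive dependence that interacts well with marginalization and conditioning \cite{Fallat,KR80}. For a Gaussian vector with covariance matrix $\Sigma$, it says that $K=\Sigma^{-1}$ is an \emph{M-matrix}, by which we mean a symmetric positive definite matrix with $K_{ij}\le0$ for $i\neq j$ \cite{KR83}.

Let $S$ be the sample covariance matrix of $n\ge2$ observations of a centered vector indexed by $V=\{1,\dots,p\}$, and let $R$ be the sample correlation matrix. The maximum likelihood estimator (MLE) $\hat K=\hat\Sigma^{-1}$ maximizes
\[
\log\det K-\tr(SK)
\]
over all M-matrices. The \emph{ML graph} $\hat G$ joins $i$ and $j$ when $\hat K_{ij}\ne0$.

Slawski and Hein \cite{SH} discovered that $\hat K$ exists whenever $\rho:=\max(0,\max_{i\ne j}R_{ij})$ is less than one. Two observations therefore suffice, whatever the dimension. Lauritzen, Uhler and Zwiernik \cite[Theorem 3.5]{LUZ} derived this theorem from single-linkage clustering. Its hypothesis is necessary, but its conclusion does not say how far $\hat\Sigma$ is from being singular. The trace argument of Soloff, Guntuboyina and Jordan \cite[Lemma 9 and proof of Theorem 1]{SGJ} gives $\tr\hat K\le p/(1-\rho)$ when $S=R$, a bound that deteriorates with the dimension.

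Two restrictions on the ML graph were found in \cite[Remark 3.6 and Proposition 4.3]{LUZ}. Cliques have at most $n$ vertices. Also, $ij$ can be an edge only if $R_{ij}$ is at least the product of the correlations along every positively correlated path from $i$ to $j$. Further screening and decomposition rules appear in \cite{PEO,WYP}, and the excess of edges seen in practice has prompted sparsification methods \cite{EAR}. To our knowledge, the best bound on the number of edges in terms of $n$ and $p$ alone is the one that Tur\'an's theorem extracts from the clique bound, about $(1-1/n)p^2/2$. More is known for two related procedures. The diagonally dominant MLE from one observation is supported on a path \cite{Truell}. The least squares graphs of Daitch, Kelner and Spielman \cite{DKS} have at most $(n+1)p$ edges and are planar for $n=2$.

In this paper we determine what $n$ observations force on $\hat K$ and $\hat G$. Theorem \ref{thm:bound} upgrades existence to sharp bounds, variable by variable, that are free of $p$. In particular,
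\[
\frac{1-\rho}{2n}\le\lambda_{\min}(\hat\Sigma)\le1-\rho\qquad\text{when }S=R.
\]
Theorem \ref{thm:multi} extends the clique bound to an exact sample size threshold for every complete multipartite graph. Theorems \ref{thm:small} and \ref{thm:large} concern the largest number $e_n(p)$ of edges in an ML graph from $n$ observations. Let $t_k(p)$ be the number of edges in the complete $k$-partite graph on $p$ vertices with parts as equal as possible. With $k=\lfloor(n-1)/2\rfloor$, we show for fixed $n$ and large $p$ that
\[
e_n(p)=\begin{cases}
p,&n=2,\\
3p-o(p),&n=3,\\
t_k(p)+p,&n\ge5\text{ odd},\\
t_k(p)+(1+2/k)\,p+o(p),&n\ge6\text{ even}.
\end{cases}
\]
For $n=4$ we obtain only $3p-6\le e_4(p)=O(p^{5/3})$. Thus five is the smallest sample size at which the ML graph can be dense. The next example shows that the path product rule does not detect this.

\begin{ex}
Let $n=4$ and $p=2m$. Let $R$ be the Gram matrix of the unit vectors
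\[
x(t)=\tfrac12(1+\cos t,\,1-\cos t,\,\sqrt2\sin t,\,0),\qquad
y(t)=\tfrac1{\sqrt2}(1,\,\cos t,\,0,\,\sin t),
\]
for $t\in\{\varepsilon,2\varepsilon,\dots,m\varepsilon\}$. This is a spherical version of the two-arc construction of dense Gabriel graphs \cite{Chazelle}. As $\varepsilon\to0$, correlations within an arc are at most $1-\varepsilon^2/4+O(\varepsilon^4)$, while
\[
\langle x(t),y(s)\rangle=\tfrac1{\sqrt2}\bigl(1-\tfrac12(1-\cos t)(1-\cos s)\bigr)=\tfrac1{\sqrt2}-O(\varepsilon^4).
\]
An indirect path from one arc to the other contains a step within an arc or at least three steps across. So for small $\varepsilon$ all $p^2/4$ pairs across pass the path product test. Theorem \ref{thm:small} shows that only $O(p^{5/3})$ of them can be edges.
\end{ex}

The formula for $e_n(p)$ resembles the maximal number of unit distances in $\R^{n-1}$. We borrow two ideas from that subject: Lenz's orthogonal circles, and the use of a forbidden multipartite graph together with a stability theorem \cite{Erdos60,Erdos67,Swanepoel}. The obstruction itself has a different origin here. Edges of $\hat G$ impose no equations on the data, and the extremal graphs occur with positive probability.

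The paper proceeds as follows. Section \ref{sec:prelim} recalls the optimality conditions, and Section \ref{sec:bound} proves the bounds on $\hat K$. In Section \ref{sec:graph} we draw the ML graph on a convex polytope and derive the multipartite thresholds. Section \ref{sec:dense} counts edges. We end with some extensions and open problems.

\section{Optimality conditions under $\mtp$}\label{sec:prelim}

This section collects the known facts that we need. Inequalities between vectors or matrices are entrywise. Principal submatrices of M-matrices are M-matrices, and the inverse of an M-matrix is nonnegative \cite[Chapter 6]{BP}. So if $K=\Sigma^{-1}$ is an M-matrix and $V$ is the disjoint union of $A$ and $B$, then
\begin{align}
(\Sigma_{AA})^{-1}&=K_{AA}-K_{AB}K_{BB}^{-1}K_{BA}\le K_{AA},\label{eq:marg}\\
\Sigma_{AA|B}:=\Sigma_{AA}-\Sigma_{AB}\Sigma_{BB}^{-1}\Sigma_{BA}&=K_{AA}^{-1}\ge0.\label{eq:cond}
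\end{align}
In particular, $(\Sigma_{AA})^{-1}$ is an M-matrix.

Call $S$ \emph{admissible} if it is positive semidefinite, has positive diagonal, and $R_{ij}<1$ for all $i\neq j$. An \emph{ML graph from $n$ observations} is the ML graph of an admissible matrix of rank at most $n$.

\begin{thm}[{\cite{SH}; \cite[Proposition 2.2 and Theorem 3.5]{LUZ}}]\label{thm:kkt}
If $S$ is admissible, then $\hat K$ exists. It is the only M-matrix $K$ for which $\Gamma=K^{-1}-S$ satisfies
\begin{equation}\label{eq:kkt}
\Gamma\ge0,\qquad\Gamma_{ii}=0,\qquad\Gamma_{ij}K_{ij}=0\qquad(i,j\in V).
\end{equation}
\end{thm}

Three consequences will be used. The MLE is equivariant under permutations and positive rescalings of the variables. If the variables fall into groups with no positive correlation between groups, then $\hat K$ is the direct sum of the MLEs of the groups. Finally, \eqref{eq:cond} with $B=\{l\}$ gives the simplest case of the path product rule:
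\begin{equation}\label{eq:pp}
ij\in\hat G\quad\Longrightarrow\quad R_{ij}\ge\max(R_{il},0)\max(R_{lj},0)\quad\text{for all }l\ne i,j.
\end{equation}

\section{Dimension-free bounds on the MLE}\label{sec:bound}

In this section we make Theorem \ref{thm:kkt} quantitative. For $i\in V$ put
\[
\rho_i=\max\Bigl(0,\max_{j\ne i}R_{ij}\Bigr),\qquad\tau_i=\frac{\rho_i^2}{1-\rho_i^2}.
\]
The fitted variance inflation factors and partial correlations are $v_i=S_{ii}\hat K_{ii}$ and $\pi_{ij}=-\hat K_{ij}/(\hat K_{ii}\hat K_{jj})^{1/2}$.

\begin{thm}\label{thm:bound}
Let $S$ be admissible of rank at most $n$. Then, for every $i\in V$,
\[
1+\tau_i\le v_i\le1+2(n-1)\tau_i,\qquad
\sum_{j\ne i}\pi_{ij}\le\sqrt{2(n-1)(1-1/v_i)}.
\]
Each of the three inequalities is attained for every $n\ge2$, every $p\ge2n-1$ and every value of $\rho_i$ in $(0,1)$.
\end{thm}

\begin{proof}
We may assume $S=R$, so that $R_{jl}=\langle x_j,x_l\rangle$ for unit vectors $x_j\in\R^n$. Applying \eqref{eq:marg} to $A=\{i,j\}$ gives
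\begin{equation}\label{eq:low}
v_i\ge1/(1-\hat\Sigma_{ij}^2)\qquad(j\ne i).
\end{equation}
Since $\hat\Sigma_{ij}\ge\max(R_{ij},0)$, this proves $v_i\ge1+\tau_i$.

Fix $i$ and put $k_j=-\hat K_{ij}$. Below, $j$ and $l$ range over the neighbors of $i$ in $\hat G$, for which $0\le\hat\Sigma_{ij}=R_{ij}\le\rho_i$. Row $i$ of $\hat K\hat\Sigma=I$ gives
\begin{equation}\label{eq:row}
\sum_jk_jR_{ij}=v_i-1,\qquad\sum_jk_j\hat\Sigma_{jl}=v_iR_{il}.
\end{equation}
Therefore
\begin{equation}\label{eq:quad}
\sum_{j,l}k_jk_l\bigl(\hat\Sigma_{jl}-R_{ij}R_{il}\bigr)=v_i(v_i-1)-(v_i-1)^2=v_i-1.
\end{equation}
The vectors $y_j=x_j-R_{ij}x_i$ lie in the $(n-1)$-dimensional space $x_i^\perp$, and $|y_j|^2=1-R_{ij}^2>0$. The bracket in \eqref{eq:quad} is nonnegative by \eqref{eq:cond}. It is also at least $\langle y_j,y_l\rangle$, because $\hat\Sigma\ge R$.

Put $u_j=y_j/|y_j|$, $c_j=k_j|y_j|$ and $\sigma=\sum_jc_j$. As $\max(t,0)\ge(t+t^2)/2$ for $|t|\le1$, we get
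\begin{equation}\label{eq:sigma}
v_i-1\ge\frac12\Bigl|\sum_jc_ju_j\Bigr|^2+\frac12\Bigl\|\sum_jc_ju_ju_j^T\Bigr\|_F^2\ge\frac{\sigma^2}{2(n-1)}.
\end{equation}
The last step is Welch's bound \cite{Welch}: the matrix inside the Frobenius norm has trace $\sigma$ and rank at most $n-1$.

On the other hand $R_{ij}\le\sqrt{\tau_i}\,|y_j|$, so \eqref{eq:row} gives $v_i-1\le\sqrt{\tau_i}\,\sigma$. With \eqref{eq:sigma} this yields $(v_i-1)^2\le2(n-1)\tau_i(v_i-1)$, which is the upper bound on $v_i$. By \eqref{eq:low} we have $v_j\ge|y_j|^{-2}$, so $\sum_j\pi_{ij}\le\sigma/\sqrt{v_i}$. The third inequality now follows from \eqref{eq:sigma}.

For sharpness, let $e_0,\dots,e_{n-1}$ be orthonormal, let $0<a<1$, and put $\tau=a^2/(1-a^2)$. Take the center $e_0$ and the $2(n-1)$ leaves $ae_0\pm\sqrt{1-a^2}\,e_j$, $j\ge1$. Let $K$ be supported on the star, with diagonal entry $1+2(n-1)\tau$ at the center, diagonal entries $1+\tau$ at the leaves, and edge entries $-a/(1-a^2)$. Its inverse is the correlation matrix with entry $a$ between the center and a leaf and $a^2$ between leaves. Sample correlations between leaves are at most $a^2$, so \eqref{eq:kkt} holds. The two upper bounds are attained at the center, and the lower bound at the leaves. Any further variables can be placed near $-e_0$, where they form a separate block.
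\end{proof}

\begin{cor}
If $S=R$ is admissible of rank at most $n$, then $(1-\rho)/(2n)\le\lambda_{\min}(\hat\Sigma)\le1-\rho$.
\end{cor}

\begin{proof}
The upper bound comes from a $2\times2$ principal submatrix. Since $2\rho^2\le1+\rho$, Theorem \ref{thm:bound} gives $\hat K_{ii}\le n/(1-\rho)$. If $\bar z$ is the vector of absolute values of $z$, then $z^T\hat Kz\le z^T\hat Kz+\bar z^T\hat K\bar z\le2\sum_i\hat K_{ii}z_i^2$.
\end{proof}

\begin{rem}\label{rem:cont}
By Theorem \ref{thm:bound}, $\hat K$ and $\hat\Sigma$ are locally bounded functions of the admissible matrix $S$. Conditions \eqref{eq:kkt} pass to limits, so both are continuous. Hence the $n\times p$ data matrices whose ML graph contains a given graph form an open set. If this set is nonempty, it has positive probability under every nondegenerate Gaussian distribution.
\end{rem}

\section{The ML graph and convex polytopes}\label{sec:graph}

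We now turn to $\hat G$. It is convenient to work with a relaxation of \eqref{eq:kkt} that survives the elimination of variables. A \emph{realization} of a graph $G$ consists of an M-matrix $K$ and a symmetric matrix $\Gamma\ge0$ with zero diagonal such that
\[
K_{ij}<0\quad\text{and}\quad\Gamma_{ij}=0\qquad\text{for every edge }ij\text{ of }G.
\]
Define
\[
r(G)=\min\rank(I-K\Gamma),\qquad r^+(G)=\min\rank\,[\,g,\ I-K\Gamma\,].
\]
Both minima run over all realizations, and the second also over all column vectors $g$ with strictly positive entries. Clearly $r\le r^+\le r+1$.

Since $\rank(I-K\Gamma)=\rank(K^{-1}-\Gamma)$, Theorem \ref{thm:kkt} gives
\[
r(\hat G)\le n.
\]
Passing to a subgraph does not increase $r$. This is clear for the deletion of edges. For the deletion of vertices, \eqref{eq:marg} shows that $((\Sigma_{AA})^{-1},\Gamma_{AA})$, with $\Sigma=K^{-1}$, realizes the subgraph induced on $A$.

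\subsection{A polytope that carries the graph}

The following lemma is a maximum principle. It is in the spirit of Lov\'asz's correspondence between Colin de Verdi\`ere matrices and polytopes \cite{Lovasz}.

\begin{lem}\label{lem:poly}
The vertices of a graph $G$ can be identified with the vertices of a convex polytope of dimension $r^+(G)-1$ so that every edge of $G$ is an edge of the polytope.
\end{lem}

\begin{proof}
Let $(K,\Gamma,g)$ attain $r^+(G)$. Put $\Sigma=K^{-1}$, $T=\Sigma-\Gamma$ and $f=\Sigma g>0$. Let $z_i$ be row $i$ of $T$ divided by $f_i$. The affine hull of the points $z_i$ has dimension $\rank[f,T]-1=r^+(G)-1$.

Let $A$ be a single vertex or the two ends of an edge, and let $B$ be its complement. Put $\mu=\Sigma_{AA}^{-1}f_A$ and $h=\Sigma_{VA}\mu$. Then $h_A=f_A$, $(Kh)_A=\mu$ and $(Kh)_B=0$. Comparing with $Kf=g$ gives
\[
(f-h)_B=K_{BB}^{-1}g_B>0,\qquad\mu=g_A-K_{AB}(f-h)_B>0.
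\]
The linear functional $z\mapsto\sum_{a\in A}\mu_az(a)$ takes the value $(h_i-\Gamma_{iA}\mu)/f_i$ at $z_i$. This value is $1$ for $i\in A$, because $\Gamma_{AA}=0$, and it is less than $1$ for $i\in B$. So the $z_i$ are distinct vertices of their convex hull, and each edge of $G$ spans an edge of it.
\end{proof}

\subsection{Complete multipartite subgraphs}

Write $\KK(m_1,\dots,m_s)$ for the complete multipartite graph with parts of sizes $m_1,\dots,m_s$, so that $\KK(m)$ has no edges. The \emph{join} $G*H$ is the disjoint union of $G$ and $H$ with all edges between them added.

Conditioning on a clique lowers the rank by the size of the clique. The key point of the next lemma is that any three vertices lower it by two, whether or not they are adjacent, and leave behind a positive vector $g$ at no cost. The number two reflects the fact that a nonnegative symmetric $3\times3$ matrix with zero diagonal has at least two nonpositive eigenvalues; see \cite{CFJK}.

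\begin{lem}\label{lem:peel}
For every graph $H$ with at least one vertex,
\[
r(\KK(1)*H)\ge1+r(H),\qquad r(\KK(2)*H)\ge1+r^+(H),\qquad r(\KK(3)*H)\ge2+r^+(H).
\]
\end{lem}

\begin{proof}
Let $(K,\Gamma)$ realize $\KK(m)*H$, and put $\Sigma=K^{-1}$ and $d=\rank(I-K\Gamma)$. Let $C$ be the vertex set of $\KK(m)$, and write $H$ also for the vertex set of $H$. Then $\Gamma_{HC}=0$, and all entries of $K_{HC}$ are negative.

\emph{Case 1: $m\le2$, or $m=3$ and $\Gamma_{CC}$ has a zero off-diagonal entry.} Choose $F\subseteq C$ with $\Gamma_{FF}=0$, where $|F|=1$ if $m\le2$ and $|F|=2$ if $m=3$. Let $K'$ be the inverse of the restriction of $\Sigma$ to $F\cup H$, and let $\tilde K=K'_{HH}=(\Sigma_{HH|F})^{-1}$. By \eqref{eq:marg}, the pair $(\tilde K,\Gamma_{HH})$ realizes $H$.

The $F\times F$ block of $\Sigma-\Gamma$ is $\Sigma_{FF}$. Its Schur complement has rank $d-|F|$ and has $H\times H$ block $\tilde K^{-1}-\Gamma_{HH}$. This settles $m=1$. Otherwise $C=F\cup\{c\}$, and the $H\times\{c\}$ block of the Schur complement is
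\[
f=\Sigma_{Hc|F}+\Sigma_{HF}\Sigma_{FF}^{-1}\Gamma_{Fc}.
\]
Block inversion gives $\tilde K\Sigma_{Hc|F}=-K_{Hc}/K_{cc}>0$ and $\tilde K\Sigma_{HF}\Sigma_{FF}^{-1}=-K'_{HF}\ge0$. Hence $g=\tilde Kf>0$, and $[g,\,I-\tilde K\Gamma_{HH}]$ has rank at most $d-|F|$.

\emph{Case 2: $C=\{1,2,3\}$ and $a=\Gamma_{23}$, $b=\Gamma_{13}$, $c=\Gamma_{12}$ are positive.} Now
\[
-\Gamma_{CC}^{-1}=\frac1{2abc}\begin{pmatrix}a^2&-ab&-ac\\-ab&b^2&-bc\\-ac&-bc&c^2\end{pmatrix}.
\]
This matrix has negative off-diagonal entries, and its block on $F=\{1,2\}$ is positive semidefinite. Put $M=K_{CC}-\Gamma_{CC}^{-1}$. Replacing $K_{FF}$ by $M_{FF}$ in the restriction of $K$ to $F\cup H$ thus gives an M-matrix. By \eqref{eq:marg},
\[
\tilde K=K_{HH}-K_{HF}M_{FF}^{-1}K_{FH}
\]
is an M-matrix with $\tilde K\le K_{HH}$, so $(\tilde K,\Gamma_{HH})$ realizes $H$.

Multiplying the block of columns $C$ of $I-K\Gamma$ on the right by $-\Gamma_{CC}^{-1}$ produces the matrix
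\[
\begin{pmatrix}M&-K_{CH}\Gamma_{HH}\\K_{HC}&I-K_{HH}\Gamma_{HH}\end{pmatrix}
\]
of rank $d$. The Schur complement of $M_{FF}$ in it has rank $d-2$. Its rows indexed by $H$ form the matrix $[-g,\,I-\tilde K\Gamma_{HH}]$, where
\[
g=-K_{H3}+K_{HF}M_{FF}^{-1}M_{F3}\ge-K_{H3}>0.
\]
Hence $r^+(H)\le d-2$.
\end{proof}

Disjoint vertex sets are \emph{joined} if any two vertices from different sets are adjacent.

\begin{cor}\label{cor:link}
Let $r(G)\le n$, and let $T_1,\dots,T_j$ be joined triples of vertices, $j\ge0$. Let $H$ be the graph induced on the vertices adjacent to all of $T_1\cup\dots\cup T_j$. If $n\le2j+3$ and $j\ge1$, then $H$ is a subgraph of a cycle. If $n\le2j+4$ and $j\ge1$, then $H$ is planar. For $j=0$, the graph $G$ itself is a subgraph of a cycle if $n\le2$, and planar if $n\le3$.
\end{cor}

\begin{proof}
We may assume that $H$ has a vertex. For $j\ge1$, applying Lemma \ref{lem:peel} $j$ times gives $r^+(H)\le n-2j$. For $j=0$ we have $r^+(G)\le n+1$. So the polytope of Lemma \ref{lem:poly} has dimension at most two or at most three, respectively.
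\end{proof}

Next we construct dense ML graphs. Put $w(1)=w(2)=1$ and $w(m)=2$ for $m\ge3$. The Gram matrix $U_m$ of $m$ equally spaced unit vectors in a plane is admissible and has rank $w(m)$.

For $m\ge5$, the ML graph of $U_m$ is the $m$-cycle. Indeed, with $\theta=2\pi/m$ we have $\cos(s\theta)<\cos\theta\cos((s-1)\theta)$ for $2\le s\le m/2$, so \eqref{eq:pp} excludes all chords. Since $\cos\theta>0$, Theorem \ref{thm:bound} gives $v_i>1$, so there is an edge. By symmetry, all edges of the cycle are present.

\begin{lem}\label{lem:join}
Let $S_0=U_{m_1}\oplus\dots\oplus U_{m_s}$, $s\ge2$, with blocks $A_1,\dots,A_s$. Let $S_\varepsilon=S_0+B_\varepsilon$ be positive semidefinite, where $B_\varepsilon=O(\varepsilon)$ is constant on each $A_i\times A_j$ and is at least $\varepsilon$ there when $i\ne j$. For small $\varepsilon>0$, the sets $A_1,\dots,A_s$ are joined in the ML graph of $S_\varepsilon$, and each $A_i$ with $m_i\ge5$ contains a spanning cycle.
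\end{lem}

\begin{proof}
By Remark \ref{rem:cont}, the MLE $\hat K_\varepsilon$ tends to the direct sum of the MLEs of the $U_{m_i}$. This gives the cycles.

By equivariance, $\hat K_\varepsilon$ is invariant under a cyclic shift of any one block. So it equals a constant $-\kappa_{ij}$ on $A_i\times A_j$ for $i\ne j$, and its $i$th diagonal block has constant row sums $d_i$. The $d_i$ have positive limits, and $\kappa=\max\kappa_{ij}\to0$. Expanding the inverse around the block diagonal part shows that
\[
\hat\Sigma_\varepsilon=\frac{\kappa_{ij}}{d_id_j}+O(\kappa^2)\qquad\text{on }A_i\times A_j.
\]
These entries are at least $\varepsilon$, so $\kappa>0$. For a pair with $\kappa_{ij}=\kappa$ they equal those of $S_\varepsilon$ by \eqref{eq:kkt}, whence $\kappa=O(\varepsilon)$. Therefore $\kappa_{ij}/(d_id_j)\ge\varepsilon-O(\varepsilon^2)>0$ for every pair.
\end{proof}

\begin{thm}\label{thm:multi}
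Let $s\ge2$ and $1\le m_1\le\dots\le m_s$. Some ML graph from $n$ observations contains $\KK(m_1,\dots,m_s)$ as a subgraph if and only if
\[
n\ \ge\ \sum_{i=1}^sw(m_i)+\begin{cases}1,&m_{s-1}\ge2,\\0,&m_{s-1}=1.\end{cases}
\]
The right side equals $r(\KK(m_1,\dots,m_s))$.
\end{thm}

\begin{proof}
To bound $r$ from below, we may shrink every part to size at most three. Removing the first $s-1$ parts in turn by Lemma \ref{lem:peel} gives
\[
r(\KK(m_1,\dots,m_s))\ge\sum_{i<s}w(m_i)+r(\KK(m_s)),
\]
and the last term may be replaced by $r^+(\KK(m_s))$ if $m_{s-1}\ge2$. A polytope with $m\in\{2,3\}$ vertices has dimension $w(m)$. So Lemma \ref{lem:poly} gives $r^+(\KK(m))=w(m)+1$ and $r(\KK(m))\ge w(m)$ for these $m$. Also $r(\KK(1))=1$. This proves the lower bound.

For the converse we use Lemma \ref{lem:join}. If $m_{s-1}\ge2$, take $S_\varepsilon=S_0+\varepsilon\one\one^T$. If $m_{s-1}=1$, let $u_a\in\R^{w(m_s)}$ have Gram matrix $U_{m_s}$. Take for $S_\varepsilon$ the Gram matrix of the vectors $(0,e_i+\varepsilon\one)$, $i<s$, and $(u_a,\varepsilon\one)$ in $\R^{w(m_s)}\times\R^{s-1}$. In both cases the rank is at most the stated value.
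\end{proof}

The case $m_1=\dots=m_s=1$ is the clique bound of \cite{LUZ}. At the other extreme, $s$ parts of size at least three require exactly $2s+1$ observations.

\section{The densest ML graphs}\label{sec:dense}

In this section we compute $e_n(p)$. By Remark \ref{rem:cont}, this maximum is attained with positive probability under every nondegenerate Gaussian distribution. We write $e(G)$ for the number of edges of $G$, and $e(U)$ for the number of edges inside a vertex set $U$.

\subsection{At most four observations}

\begin{thm}\label{thm:small}
Let $p\ge7$.
\begin{enumerate}
\item[(i)] An ML graph from two observations is a subgraph of a cycle, and $e_2(p)=p$.
\item[(ii)] An ML graph from three observations is planar, and $3p-O(p^{3/4})\le e_3(p)\le3p-6$.
\item[(iii)] An ML graph from four observations contains no $\KK(3,3)$, and $3p-6\le e_4(p)=O(p^{5/3})$.
\end{enumerate}
\end{thm}

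\begin{proof}
The structural statements follow from Corollary \ref{cor:link} and Theorem \ref{thm:multi}. They give the upper bounds, since a graph without $\KK(3,3)$ has $O(p^{5/3})$ edges \cite{KST}. The lower bound in (i) comes from $U_p$. The one in (iii) comes from Lemma \ref{lem:join} applied to $(U_2\oplus U_{p-2})+\varepsilon\one\one^T$.

It remains to prove the lower bound in (ii). Let $m=\lfloor\sqrt p\rfloor$ and $N=m^2$. Let $u_1,\dots,u_N\in\R^2$ form an $m\times m$ rhombus in the triangular lattice of side one. Its set $E$ of lattice edges has $3N-4m+1$ elements. Let $R$ be the Gram matrix of the normalized vectors $(hu_i,1)\in\R^3$. As $h\to0$ with $N$ fixed,
\[
R_{ij}=1-\tfrac12h^2|u_i-u_j|^2+O(h^4).
\]
The other $p-N$ variables are placed near $(0,0,-1)$, where they form a separate block that we ignore. If $ij\notin E$, the vertex $l$ that follows $i$ on a shortest lattice path to $j$ lies in the rhombus and satisfies $|u_i-u_j|^2>|u_i-u_l|^2+|u_l-u_j|^2$. By \eqref{eq:pp}, all edges of $\hat G$ therefore lie in $E$ when $h$ is small.

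Let $L_0$ be the Laplacian with conductance $1/3$ on each edge of $E$, let $L_0^\dagger$ be its pseudoinverse, and let $\omega_e$ be the effective resistance across $e$. Foster's identity $\tr(L_0L_0^\dagger)=N-1$ says that $\sum_e\omega_e=3(N-1)$. On an edge-transitive triangulated torus with $N'$ vertices and the same conductances, this identity gives resistance $1-1/N'$ on every edge. Our network is a subnetwork of arbitrarily large such tori, and deleting edges cannot lower resistances. Hence
\begin{equation}\label{eq:foster}
\omega_e\ge1,\qquad\sum_{e\in E}(\omega_e-1)=4m-4.
\end{equation}

We compare $\hat K$ with $K_0=h^{-2}L_0+I/N$, whose inverse is $\one\one^T+h^2L_0^\dagger+O(h^4)$. Since $\hat\Sigma\ge R$ with equal diagonals,
\[
\tr(K_0\hat\Sigma)\le\tr(K_0R)=1+|E|/3+O(h^2)\le N
\]
for small $h$. Theorem \ref{thm:bound} gives $h^2\hat K_{ii}\le4+o(1)$, so $h^2\hat K$ converges to some positive semidefinite $L$ along a sequence $h\to0$. From $\tr(\hat KR)=N$ we get $\one^TL\one=0$. Thus $L$ is a Laplacian on $E$ with conductances $c_e\in[0,4]$. By \eqref{eq:foster},
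\[
\tr(\hat KK_0^{-1})-N=\tr\bigl(\hat K(K_0^{-1}-R)\bigr)\longrightarrow\sum_ec_e(\omega_e-1)<16m.
\]
Fix a small $h$ in this sequence. The eigenvalues $\lambda_i$ of $\hat KK_0^{-1}$ satisfy $\sum\lambda_i\le N+16m$ and $\sum1/\lambda_i\le N$. Hence $\sum(\lambda_i-1)^2/\lambda_i\le16m$, and the Cauchy--Schwarz inequality gives $\sum|\lambda_i-1|=O(N^{3/4})$. As $\|K_0\|\le5h^{-2}$, the trace norm of $\hat K-K_0$ is $O(h^{-2}N^{3/4})$, with an absolute constant.

Let $A$ be the adjacency matrix of the edges of $E$ that are absent from $\hat G$, and let $b$ be their number. Then $\|A\|\le6$ and $\tr(A(\hat K-K_0))=2b/(3h^2)$. So $b=O(N^{3/4})$.
\end{proof}

\subsection{Five or more observations}

Fix $n\ge5$ and put $k=\lfloor(n-1)/2\rfloor\ge2$. Asymptotic notation now refers to $p\to\infty$, and implied constants depend only on $n$.

\begin{thm}\label{thm:large}
\begin{enumerate}
\item[(i)] If $n=2k+1$ and $p$ is sufficiently large, then $e_n(p)=t_k(p)+p$. Up to isomorphism, the only ML graph with this many edges is the join of $k$ cycles whose lengths differ by at most one.
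\item[(ii)] If $n=2k+2$, then $e_n(p)=t_k(p)+(1+2/k)p+o(p)$.
\end{enumerate}
\end{thm}

We use the stability theorem of Erd\H os and Simonovits \cite{Simonovits}: if $F$ is a fixed graph of chromatic number $k+1$, then every $F$-free graph with $p$ vertices and at least $t_k(p)-o(p^2)$ edges can be made $k$-partite by deleting $o(p^2)$ edges.

Until the proof of the theorem itself, $G$ is a graph on $p$ vertices such that
\begin{equation}\label{eq:mindeg}
r(G)\le n\quad\text{and all degrees exceed }(1-1/k)p.
\end{equation}
Then $e(G)\ge t_k(p)$. By Theorem \ref{thm:multi}, $G$ does not contain $k+1$ joined triples.

Choose a partition $V_1,\dots,V_k$ with the fewest \emph{inner edges}, that is, edges inside parts. Call a nonadjacent pair from different parts \emph{missing}. By stability there are $o(p^2)$ inner edges. Since $e(G)\ge t_k(p)$, it follows that $|V_i|=p/k+o(p)$ and that there are $o(p^2)$ missing pairs. Consequently:
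\begin{quote}
$(\star)$ If sets $U_j\subseteq V_j$ have at least $cp$ elements, with $c>0$ fixed, then independent uniformly random triples $T_j\subseteq U_j$ are joined with probability $1-o(1)$.
\end{quote}
Put $\eta=1/(30k^2)$. Call a vertex \emph{exceptional} if it has at least $\eta p$ neighbors in its own part. By the choice of the partition, it then has at least $\eta p$ neighbors in every part. By \eqref{eq:mindeg}, any other vertex lies in at most $2\eta p$ missing pairs.

\begin{prop}\label{prop:odd}
Let $n=2k+1$, let $G$ satisfy \eqref{eq:mindeg}, and let $p$ be large. Then $e(G)\le t_k(p)+p$, with equality only for the join in Theorem \ref{thm:large}(i).
\end{prop}

\begin{proof}
By Theorem \ref{thm:multi}, no vertex is adjacent to all vertices of $k$ joined triples. By $(\star)$, there is thus no exceptional vertex. Suppose that a vertex has three neighbors in its own part. These four vertices have at least $|V_j|-8\eta p$ common neighbors in every other part $V_j$, and $(\star)$ produces the same forbidden configuration.

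So each part induces a graph of maximum degree at most two, and $e(G)\le t_k(p)+p$. In case of equality, the parts are balanced, joined and 2-regular. By Corollary \ref{cor:link} with $j=k-1$, each part is a subgraph of a cycle, and hence is a single cycle.
\end{proof}

For even $n$ we first show that the parts are almost planar. A \emph{defect} is an inner edge or a missing pair.

\begin{lem}\label{lem:almost}
Let $n=2k+2$ and let $G$ satisfy \eqref{eq:mindeg}. Then there are $O(p)$ defects. Moreover, for every $i$ and every $Y\subseteq V_i$, we have $e(Y)=O(|Y|)$, and the vertices of $V_i\setminus Y$ have only $O(|Y|+1)$ different neighborhoods in $Y$.
\end{lem}

\begin{proof}
Choose independent uniformly random triples $T_j\subseteq V_j$. For large $p$, a given exceptional vertex is adjacent to all $3k$ chosen vertices with probability at least $\eta^{3k}$. When the triples are joined, at most two vertices have this property. If there were $\lceil3\eta^{-3k}\rceil$ exceptional vertices, the expected number of them with the property would be at least $3$ and at most $2+o(1)$. So there are $O(1)$ exceptional vertices, and they meet $O(p)$ edges.

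Consider an edge between two nonexceptional vertices of $V_1$. With probability at least $1-12k^2\eta-o(1)\ge1/2$, the triples $T_2,\dots,T_k$ are joined and the edge lies in their common neighborhood. That neighborhood is then planar by Corollary \ref{cor:link}. Taking expectations, there are at most $6|V_1|$ such edges, and likewise for the other parts. So there are $O(p)$ inner edges. Since $e(G)\ge t_k(p)$, there are at most as many missing pairs.

At least half of the vertices of each part now lie in $O(1)$ defects. By $(\star)$, we can choose joined triples of such vertices in all parts other than $V_i$. Corollary \ref{cor:link} shows that $V_i$ becomes planar after deleting $O(1)$ vertices. These vertices affect only the constants in the last two claims, so it suffices to check the claims for planar graphs.

The bound on $e(Y)$ is Euler's. There are at most $|Y|+1$ neighborhoods of size at most one. Those of size two are the edges of a planar graph on $Y$, so there are at most $3|Y|$. At most $2|Y|$ vertices outside $Y$ have three or more neighbors in $Y$, because a bipartite planar graph has at most twice as many edges as vertices.
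\end{proof}

\begin{prop}\label{prop:even}
If $n=2k+2$ and $G$ satisfies \eqref{eq:mindeg}, then $e(G)\le t_k(p)+(1+2/k)p+o(p)$.
\end{prop}

\begin{proof}
The idea is that $k-1$ parts contribute one inner edge per vertex, apart from edges to vertices of high degree. Whatever those vertices add is then subtracted from the three edges per vertex that planarity allows in the remaining part.

Put $q=p/k$ and fix a small $\gamma>0$. Let $X_0$ be the set of vertices in more than $\gamma p$ defects, and $X$ the set of vertices in more than $D$ defects. By Lemma \ref{lem:almost}, $|X_0|=O(1/\gamma)$ and $|X|=O(p/D)$. Fix $D$ so that $2^{|X_0|}(|X|+1)\le\gamma p$ for large $p$. From here on, $p$ is large in terms of $\gamma$ and $D$, so that $X_0\subseteq X$. Implied constants still depend only on $n$.

Put $L_i=V_i\setminus X$. For $v\in L_i$, let $I(v)$ be its set of neighbors in $X\cap V_i$, and let $M(v)$ be its set of nonneighbors outside $V_i$. Then
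\begin{equation}\label{eq:phi}
e(G)\le t_k(p)+\sum_{i=1}^k\Phi_i,\qquad\text{where }\Phi_i=e(V_i)-\sum_{v\in L_i}|M(v)\cap X|.
\end{equation}

\emph{Step 1: all but one of the sets $L_i$ are sparse.} Suppose that some $L_i$, say $L_1$, contains a star $\KK(1,3)$. All but $4D$ vertices outside $V_1$ are adjacent to the whole star. A second star among these vertices in $L_j$, $j\ge2$, would extend by $(\star)$ to $\KK(1,1,3,\dots,3)$ with $k$ triples. By Theorem \ref{thm:multi}, that graph has $r=2k+3>n$. So, whether or not there is a star, we may assume
\begin{equation}\label{eq:Lj}
e(L_j)\le|L_j|+4D^2\qquad(j\ge2).
\end{equation}

\emph{Step 2: the parts $V_2,\dots,V_k$.} For $j\ge2$, classify the vertices $v\in L_j$ by the pair $(I(v),M(v)\cap X_0)$. By Lemma \ref{lem:almost} and the choice of $D$, there are $O(\gamma p)$ classes. Divide each class into triples, leaving at most two vertices over. The triples cover $q+O(\gamma p)$ vertices. Let $T_j$ be one of these triples, chosen uniformly and independently for each $j$. With any $v\in T_j$, put
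\[
I_j=I(v),\qquad a_j=|I(v)|-|M(v)\cap X_0|.
\]
Let $M$ be the union of the sets $M(v)$ over $v\in T_2\cup\dots\cup T_k$. The variables $|I_j|$, $|a_j|$ and $|M|$ are at most $3kD$. Their expectations are $O(1)$, because there are $O(p)$ defects.

The set $X\cap V_j$ together with the leftover vertices of $L_j$ spans $O(\gamma p)$ edges, by Lemma \ref{lem:almost}. With \eqref{eq:Lj} this gives
\begin{equation}\label{eq:phij}
\Phi_j\le q(1+\E a_j)+O(\gamma p)\qquad(j\ge2).
\end{equation}

\emph{Step 3: the part $V_1$.} Each $T_j$ lies in at most $3D$ missing pairs, so $T_2,\dots,T_k$ are joined with probability $1-o(1)$. Suppose that they are, and put $I=I_2\cup\dots\cup I_k$ and $J=I\setminus M$. The set $(V_1\setminus M)\cup J$ lies in their common neighborhood, so it induces a planar graph. Counting the edges inside $V_1\setminus M$ and those between $J$ and $L_1\setminus M$, we get
\begin{align*}
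3(|V_1|+|J|)\ \ge\ &e(V_1)-|V_1|\,|M\cap X_0\cap V_1|-\gamma p\,|M|\\
&+|J|\,(|L_1|-|M|)-\sum_{v\in L_1}|M(v)\cap X|.
\end{align*}
Let $b=|(I\cap M)\setminus X_0|$. Since $I$ is disjoint from $V_1$,
\[
|J|-|M\cap X_0\cap V_1|\ge|I|-|M\cap X_0|-b\ge\sum_{j\ge2}a_j-b.
\]
Combining the two displays yields
\begin{equation}\label{eq:phi1}
\Phi_1\le q\Bigl(3-\sum_{j\ge2}a_j+b\Bigr)+O(\gamma p)\,(1+|I|+|M|).
\end{equation}
A vertex $z\in V_j\setminus X_0$ has at most $\gamma p$ neighbors in $V_j$, so it lies in $I_j$ with probability $O(\gamma)$. The event $z\in M$ depends only on the triples other than $T_j$. Hence $\E b=O(\gamma)\,\E|M|=O(\gamma)$.

Now average \eqref{eq:phi1}. Conditioning on the triples being joined changes the expectations of our bounded variables by $o(1)$. We obtain $\Phi_1\le q(3-\sum_{j\ge2}\E a_j)+O(\gamma p)$. Adding \eqref{eq:phij} gives $\sum_i\Phi_i\le(k+2)q+O(\gamma p)$. As $\gamma$ is arbitrary, \eqref{eq:phi} completes the proof.
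\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
For the lower bounds, apply Lemma \ref{lem:join} with $B_\varepsilon=\varepsilon\one\one^T$. Taking $k$ blocks of nearly equal size gives rank at most $2k+1$ and at least $t_k(p)+p$ edges. Taking one block of size two and $k$ blocks of nearly equal size gives rank at most $2k+2$, and the number of edges is at least
\[
t_k(p-2)+3(p-2)=t_k(p)+(1+2/k)p+O(1).
\]

For the upper bounds we remove the degree condition. Let $c=1$ if $n$ is odd, and let $c>1+2/k$ be arbitrary if $n$ is even. By Propositions \ref{prop:odd} and \ref{prop:even}, all sufficiently large graphs satisfying \eqref{eq:mindeg} have \emph{excess} $e(G)-t_k(p)-cp$ at most zero.

Let $G$ have $r(G)\le n$ and nonnegative excess. As long as the current graph, of order $s$, has a vertex of degree at most $(1-1/k)s$, delete it. Since $t_k(s)-t_k(s-1)=\lfloor(1-1/k)s\rfloor$, each deletion raises the excess by at least one. The final order $s$ therefore satisfies $s^2\ge p-s$, so it is large when $p$ is. The final graph satisfies \eqref{eq:mindeg}, so its excess is at most zero. Hence no deletion took place, and $G$ has excess zero and satisfies \eqref{eq:mindeg}. This proves both upper bounds, and Proposition \ref{prop:odd} gives uniqueness in (i).
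\end{proof}

\section{Discussion}

We have shown that the sample size alone, and not the dimension, controls how far the $\mtp$ estimator can exceed the bound set by pairwise correlations. It also determines which complete multipartite graphs the ML graph can contain. For fixed $n\ge3$ and $p\to\infty$, the guaranteed proportion of zeros in $\hat K$ tends to exactly $1/\lfloor(n-1)/2\rfloor$, where the clique bound gives $1/n$. For $n\ge5$, any stronger sparsity statement must allow a positive probability of failure.

The proofs use only the rank of $S$. If the mean is estimated, $n$ is replaced by $n-1$. A maximizer in the signed $\mtp$ model of \cite[Section 5]{LUZ} is an $\mtp$ estimate for data with some signs switched. So when $|R_{ij}|<1$ for $i\ne j$, all our upper bounds apply to it, with $|R_{ij}|$ in the definition of $\rho_i$.

Three questions are left open. We do not know whether $e_4(p)$ grows linearly. For even $n\ge6$, we do not know whether the construction with $t_k(p-2)+3p-6$ edges is exactly optimal for large $p$. Finally, Theorems \ref{thm:bound} and \ref{thm:multi} are not asymptotic, but Theorem \ref{thm:large} requires $p$ to be large in terms of $n$, and we have not estimated how large.

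\end{document}
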